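\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\fq}{\mathbb{F}_q}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\vG}{\mathbf{G}}
\newcommand{\vW}{\mathbf{W}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\entropy}{\mathsf{H}}

\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Block Security of Linear Index Codes\\ by a Change of Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the security theorem of Dau, Skachek and Chee
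(2010) for Index Coding with Side Information. The theorem concerns $n$
independent uniform messages over a finite field, broadcast by a scalar
linear scheme whose code has dimension $k$, minimum distance $d$ and dual
distance $d^\perp$. Against an adversary who hears the whole broadcast and
holds $t$ messages, the scheme is $(d-1-t)$-block secure if $t\le d-2$,
leaves exactly $q^{n-t-k}$ candidate message vectors over $\fq$ if
$t\le d-1$, and is completely insecure if $t>n-d^\perp$. The first two
assertions are read off from one permutation of the message space, and the
third is erasure decoding. No rank computation or theorem on orthogonal
arrays is needed.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In Index Coding with Side Information (ICSI), a problem due to Birk and
Kol~\cite{BK}, one sender serves several receivers over a broadcast channel.
Every receiver holds some of the messages and asks for another. Coding can
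shorten the broadcast: if each of two receivers holds the message that the
other wants, then the sum of the two messages serves both. Linear schemes of
this kind were studied by Bar-Yossef \emph{et al.}~\cite{BBJK}.

The same sum tells an outsider nothing about either summand alone. Bhattad
and Narayanan~\cite{BN} called this property weak security. Dau, Skachek and
Chee~\cite{DSC} extended it to blocks of messages and to adversaries with side
information. Their main result \cite[Theorems~4.4 and~4.5]{DSC} describes the
security of a linear scheme, for independent uniform messages, by the minimum
distance $d$ and the dual distance $d^\perp$ of its code. Their proof of block
security, retained in the journal version~\cite{DSC2}, shows that certain
linear systems are all solvable and then counts their solutions.

Closely related facts are known in other settings. Chor \emph{et
al.}~\cite{Chor} and Bennett, Brassard and Robert~\cite{BBR} showed that the
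output of the map defined by a generator matrix of a binary code stays uniform
when any $d-1$ inputs are fixed. This property, called resilience, is block
security in another form. For the coset codes of Ozarow and Wyner~\cite{OW},
leakage is given by a rank formula; see Silva and Kschischang~\cite{SK} and
Kadhe and Sprintson~\cite[Lemma~1]{KS}. Closest to our argument is that of
Calmon \emph{et al.}~\cite[Proposition~6]{Calmon}, who treat maximum distance
separable (MDS) codes, without side information, by noting that an injection
between two finite sets of equal size is onto.

In this paper we prove the full result of~\cite{DSC}, for every nonzero linear
code over every finite field, with this pigeonhole step in place of the rank
arguments. For a code that is not MDS the two sets have different sizes, and
the remedy is padding. We write down the broadcast, the adversary's messages
and the block to be protected, and we pad them to $n$ symbols from which all
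$n$ messages can be decoded. These $n$ symbols must then be independent and
uniform, which gives block security and the adversary's list at once.

The statements proved here belong to~\cite{DSC}, and the tools are standard.
Completion to an invertible matrix is used in~\cite[Section~III-B]{Calmon} for
decoding and in~\cite[Appendix~B]{KS} for checking a rank condition. Deducing
secrecy from decodability is a familiar device in distributed
storage~\cite{SRK}. Our contribution is only the shorter proof obtained by
combining these ideas.

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:model}
recalls the model. Section~\ref{sec:main} contains the proofs and compares
them with the earlier ones. Section~\ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:prelim}

Let $\fq$ be the field with $q$ elements and let $[n]=\{1,\ldots,n\}$. Vectors
are rows, $\ve_i$ is the $i$th unit vector of $\fq^n$, and
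$\vv\cdot\vz=\sum_i v_iz_i$. We write $\vz_B$ for the restriction of $\vz$ to
$B\subseteq[n]$, and $\supp(\vz)$ for the set of positions where $\vz$ is
nonzero. The size of this set is the \emph{weight} of $\vz$.

An $[n,k,d]_q$-code is a subspace $\C\subseteq\fq^n$ of dimension $k\ge1$ whose
nonzero vectors have least weight $d$. The rows of a \emph{generator matrix}
$\vG$ form a basis of $\C$. The \emph{dual distance} $d^\perp$ is the least
weight of a nonzero vector in $\C^\perp=\{\vz:\vz\vG^T=\mathbf{0}\}$. If $k=n$
there is no such vector, and we put $d^\perp=n+1$. The code is MDS if
$d=n-k+1$.

Entropy is denoted by $\entropy$. For random variables with finitely many
values, $\entropy(U|V)=\entropy(U)$ holds exactly when $U$ and $V$ are
independent~\cite[Chapter~2]{CT}.

\section{Linear Index Coding}
\label{sec:model}

Throughout, the message vector $\vx$ is a realization of a random vector $\vX$
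that is uniform on $\fq^n$. The scheme \emph{based on} an $[n,k,d]_q$-code $\C$
broadcasts
\[
\vs=\vx\vG^T\in\fq^k,
\]
where $\vG$ is a publicly known generator matrix of $\C$.

Decoding rests on the identity
\begin{equation}
\label{eq:lin}
\Big(\sum_j\beta_j\vb^{(j)}\Big)\cdot\vx=\sum_j\beta_j\big(\vb^{(j)}\cdot\vx\big).
\end{equation}
In words, the dot products of $\vx$ with some vectors determine its dot product
with every vector in their span. In particular, $\vs$ determines $\vc\cdot\vx$
for every $\vc\in\C$.

Suppose that receiver $R_j$ holds $\vx_{\X_j}$ and requests $x_{f(j)}$.
In~\cite{DSC} the code is spanned by vectors $\vv^{(j)}+\ve_{f(j)}$ with
$\supp(\vv^{(j)})\subseteq\X_j$, so that $R_j$ finds $x_{f(j)}$ as
$(\vv^{(j)}+\ve_{f(j)})\cdot\vx-\vv^{(j)}\cdot\vx$. This form of $\C$ plays no
part in what follows, and we let $\C$ be arbitrary.

\section{Block Security of Linear Schemes}
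\label{sec:main}

\subsection{Levels of Security}

An adversary $A$ hears $\vs$ and holds $\vx_{\X_A}$ for some
$\X_A\subsetneq[n]$. Its \emph{strength} is $t=|\X_A|$, and its \emph{view} is
the vector $(\vs\,|\,\vx_{\X_A})\in\fq^{k+t}$.

\medskip
\begin{definition}[\cite{DSC}]
The adversary has \emph{no information} about $\vx_B$, where
$B\subseteq[n]\setminus\X_A$, if
\[
\entropy(\vX_B\,|\,\vX\vG^T,\vX_{\X_A})=\entropy(\vX_B),
\]
that is, if $\vX_B$ is independent of the view. Against $A$, the scheme is
called
\begin{enumerate}
\item \emph{$b$-block secure} if this holds for every such $B$ of size $b$;
\item \emph{weakly secure} if it is $1$-block secure;
\item \emph{completely insecure} if the view always determines $\vx$.
\end{enumerate}
\end{definition}

\subsection{Block Security and the Minimum Distance}

\begin{theorem}[{\cite[Theorem~4.4]{DSC}}]
\label{thm:block}
Let the messages be independent and uniform over $\fq$, and let the scheme be
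based on an $[n,k,d]_q$-code $\C$.
\begin{enumerate}
\item Against every adversary of strength $t\le d-2$, the scheme is
$(d-1-t)$-block secure, and hence weakly secure.
\item If $\C$ has a codeword of weight $w\ge1$, then weak security fails
against some adversary of strength $w-1$. This applies in particular to $w=d$.
\item Every adversary of strength $t\le d-1$ can list the vectors that are
consistent with its view. There are exactly $q^{n-t-k}$ of them, and $\vx$ is
one.
\end{enumerate}
\end{theorem}
\medskip

\begin{IEEEproof}
Let $|\X_A|=t\le d-1$, and let $B$ be any set of $d-1-t$ indices outside
$\X_A$. A nonzero combination of the vectors $\ve_i$, $i\in\X_A\cup B$, has
weight less than $d$, so it is not in $\C$. Hence these vectors and the rows of
$\vG$ are together linearly independent. Extend them to a basis of $\fq^n$, and
let the added vectors, if any, be the rows of $\vW$. The dot products of $\vz$
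with the $n$ basis vectors form the vector
\begin{equation}
\label{eq:phi}
\Phi(\vz)=\big(\,\vz\vG^T\;\big|\;\vz_{\X_A}\;\big|\;\vz_B\;\big|\;\vz\vW^T\,\big).
\end{equation}
By~\eqref{eq:lin}, $\Phi(\vz)$ determines every $z_i=\ve_i\cdot\vz$. So $\Phi$
is injective, and is therefore a permutation of the finite set $\fq^n$.

\emph{Part 1.} Since $\vX$ is uniform, so is $\Phi(\vX)$, and thus the entries
of $\Phi(\vX)$ are independent. The view consists of the first $k+t$ entries,
and $\vX_B$ consists of the next $d-1-t$. Hence $\vX_B$ is independent of the
view. For $t\le d-2$, any index outside $\X_A$ can be placed in $B$, which gives
weak security.

\emph{Part 3.} The vectors consistent with the view are
$\Phi^{-1}(\vs\,|\,\vx_{\X_A}\,|\,\vy)$, one for each $\vy\in\fq^{n-t-k}$.

\emph{Part 2.} As in~\cite{DSC}, take $\vc\in\C$ of weight $w$ and
$i\in\supp(\vc)$, and now let $\X_A=\supp(\vc)\setminus\{i\}$. The view
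determines
\[
x_i=c_i^{-1}\Big(\vc\cdot\vx-\sum_{j\in\X_A}c_jx_j\Big),
\]
so the conditional entropy of $X_i$ is $0$, whereas $\entropy(X_i)>0$.
\end{IEEEproof}
\medskip

\begin{example}
Take the $[7,4,3]_2$ Hamming scheme of~\cite{DSC}:
\begin{align*}
s_1&=x_1+x_6+x_7, & s_2&=x_2+x_5+x_7,\\
s_3&=x_3+x_5+x_6, & s_4&=x_4+x_5+x_6+x_7.
\end{align*}
For $\X_A=\{1\}$ and $B=\{2\}$ we may pad with $x_7$, so that
\[
\Phi(\vx)=(s_1,s_2,s_3,s_4\,|\,x_1\,|\,x_2\,|\,x_7).
\]
From these seven bits the four equations yield $x_6$, $x_5$, $x_3$ and $x_4$ in
turn. The seven bits are therefore independent, and the first five say nothing
about $x_2$. The adversary's list has four members, one for each value of
$(x_2,x_7)$.
\end{example}

\subsection{Complete Insecurity and the Dual Distance}

The broadcast is the syndrome of $\vx$ with respect to $\C^\perp$, and the
messages that $A$ lacks are erasures. The usual argument for erasure decoding
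therefore applies.

\medskip
\begin{theorem}[{\cite[Theorem~4.5]{DSC}}]
\label{thm:insecure}
A scheme based on a linear code of length $n$ and dual distance $d^\perp$ is
completely insecure against every adversary of strength $t\ge n-d^\perp+1$.
\end{theorem}
\medskip

\begin{IEEEproof}
If $\vz$ gives the same view as $\vx$, then $\vz-\vx$ lies in $\C^\perp$ and
vanishes on $\X_A$. Its weight is at most $n-t<d^\perp$, so $\vz=\vx$.
\end{IEEEproof}
\medskip

This completes the proof of the main result of~\cite{DSC}. It was also observed
there that for MDS codes no gap remains between weak security and complete
insecurity. This is visible in Part~3 of Theorem~\ref{thm:block}: at
$t=d-1=n-k$ the list has a single member.

\subsection{A Necessary and Sufficient Condition}

In~\cite{DSC}, both theorems are derived from a criterion for an individual
block. We have not used that criterion, but the same change of basis proves it
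too.

\medskip
\begin{proposition}[{\cite[Lemma~4.2]{DSC}}]
In the setting of Theorem~\ref{thm:block}, let $A$ have any strength and let
$B\subseteq[n]\setminus\X_A$. Then $A$ has no information about $\vx_B$ if and
only if no $\vc\in\C$ satisfies both $\supp(\vc)\subseteq\X_A\cup B$ and
$\vc_B\ne\mathbf{0}$.
\end{proposition}
\medskip

\begin{IEEEproof}
Let $V$ be spanned by $\C$ and the vectors $\ve_i$, $i\in\X_A$. The condition
says that $V$ contains no nonzero vector supported in $B$. If $V$ contains such
a vector $\vv$, then by~\eqref{eq:lin} the view determines $\vv\cdot\vX$. This
is a nonconstant function of $\vX_B$, so independence fails.

Otherwise, a basis of $V$ followed by the vectors $\ve_i$, $i\in B$, is linearly
independent. Extend it to a basis of $\fq^n$. As before, the dot products of
$\vX$ with the $n$ basis vectors are independent. The first $\dim V$ of them
determine the view, and the next $|B|$ form $\vX_B$.
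\end{IEEEproof}

\subsection{Comparison with Earlier Arguments}

Beyond the definitions and~\eqref{eq:lin}, the proofs of
Theorems~\ref{thm:block} and~\ref{thm:insecure} use two facts: an independent
set in $\fq^n$ extends to a basis of $n$ vectors, and an injection of a finite
set into itself is a permutation. The other routes known to us for general codes
need the following.

\emph{The original proof.} In~\cite{DSC}, block security takes a lemma on column
spans, proved by cases with a double orthogonal complement, and a second lemma
that counts solutions of linear systems. The list size takes a separate rank
computation. Complete insecurity is deduced from the theorem that a linear code
is an orthogonal array of strength $d^\perp-1$. None of these steps occurs
above.

\emph{Resilient functions.} A shorter proof can be built on the resilience
property of~\cite{Chor,BBR}. One shows that $\vG$ keeps independent rows when
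$d-1$ columns are deleted. Since row rank equals column rank, the remaining
columns define a surjection. Its fibres are cosets of the kernel, so the
broadcast is uniform given $\vX_{\X_A\cup B}$. One then reverses the
conditioning to obtain Part~1, and computes the dimension of the kernel to
obtain Part~3. Our first step is equivalent to the first step here. The single
permutation~\eqref{eq:phi} replaces all the later ones.

\emph{The rank formula.} Part~1 also follows from that first step and the
leakage formula in~\cite[Lemma~1]{KS}. The work then lies in the formula, which
rests on computing the entropy of a linear image from the same facts about ranks
and fibres.

The saving is large against the first route and more modest against the other
two, which are already short. In all three cases it has the same source. Secrecy
requires that every value of $\vx_B$ be consistent with the view in equally many
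ways. After padding, it suffices to check that the messages can be decoded, and
this is immediate from~\eqref{eq:lin}.

\section{Conclusion}
\label{sec:concl}

For independent uniform messages, the view of an adversary of strength
$t\le d-1$ and any block of $d-1-t$ other messages are disjoint sets of
coordinates of one uniform vector. Block security and the list size both follow
from this, while complete insecurity is erasure decoding in the dual code. The
argument takes the code as given. It does not address the question, raised
in~\cite{DSC}, of how to find a code of largest minimum distance for a given
ICSI instance.

\end{document}
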